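# On the Cost of Intermediate Variables in Compiled Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be explained and verified by encoding it as a Boolean circuit, with one variable per wire, and compiling the encoding into a tractable language. The queries concern only inputs and outputs, but the compiled representation must also describe the wires. We ask whether a well-chosen circuit can always make the wires cheap. The answer is positive for single-label classifiers with a small `Decision-DNNF` representation, and negative as soon as there are two labels. We exhibit a two-label classifier on $n$ features whose input-output relation has a linear-size `FBDD`, although the encoding of *every* fan-in two circuit computing it needs `DNNF` size $2^{\Omega(n^{1/3})}$. We also exhibit a multi-label classifier with a quadratic-size `OBDD` for which every circuit needs `DNNF` size $2^{n^{\Omega(1)}}$, even when decision trees and threshold units with arbitrary real weights count as single gates. Both lower bounds are unconditional.

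## 1 Introduction

Knowledge compilation gives eXplainable AI (XAI) a way of answering questions about a classifier exactly and efficiently. Audemard, Koriche, and Marquis (2020) developed this approach for multi-label classifiers. They associate with a classifier $\boldsymbol C$ a circuit encoding $\Sigma$ over three sets of variables:

1. the features $X$;
2. the labels $Y$;
3. the intermediate variables $Z$, one for each remaining wire.

They show that fourteen XAI queries become tractable once $\Sigma$ is compiled into a suitable subset of `DNNF`. Among their perspectives are the design of new encoding schemas and the derivation of size bounds for the compiled encodings.

None of the fourteen queries mentions $Z$. Each could be answered from a compiled representation of the input-output relation $\exists Z.\Sigma$. Since forgetting does not increase `DNNF` size, the wires can only add to the cost, and it is easy to find circuits for which they add a great deal. But a classifier is computed by many circuits, and the designer of a schema may pick any of them. This leads to the question studied here:

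> If the input-output relation of a classifier has a small compiled representation, is there always *some* circuit for the classifier whose encoding, wires included, has one too?

Earlier work treats neighbouring issues. Gate variables can be eliminated before counting (Lagniez, Lonca, and Marquis 2020), and the subcircuits they leave behind can be pruned after compilation (Derkinderen 2024). De Colnet and Mengel (2022) show that bottom-up compilation of certain CNF formulae must produce large intermediate results although the final result is small. In these works the formula to be compiled is given. Mengel and Wallon (2020) prove lower bounds for all encodings of a function, but derive them from the communication complexity of the function itself. Similarly, the recent exponential lower bound for negating `d-DNNF` (Arenas et al. 2026) yields a classifier whose encodings are all hard because its input-output relation is hard. To our knowledge, no lower bound covering every circuit was known for a classifier whose input-output relation is easy.

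We show that the wires can be made cheap for single-label `Decision-DNNF`, and for `OBDD` with a fixed number of labels (Proposition 1). We then prove that the restriction on labels is needed in both cases. With two labels, a linear-size `FBDD` does not prevent an exponential blow-up for every fan-in two circuit (Proposition 3). With many labels, neither does a quadratic-size `OBDD`, even if the gates of random forests and threshold networks are allowed (Proposition 6). The latter result also gives a separation for single-label structured `d-DNNF`. No bound is assumed on the size or depth of the circuits.

Section 2 fixes the notation and states the known facts we use. Section 3 contains the positive results and Section 4 the lower bounds. Sections 5 and 6 discuss their scope and conclude.

## 2 Formal Preliminaries

**Classifiers and Circuits.** A classifier $\boldsymbol C$ maps each instance $\boldsymbol x\in\{0,1\}^X$ to a vector in $\{0,1\}^Y$. We write $n=|X|$ and $m=|Y|$. Its *input-output relation* $\Phi_{\boldsymbol C}$ is the Boolean function over $X\cup Y$ whose models are the pairs $(\boldsymbol x,\boldsymbol C(\boldsymbol x))$.

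A *circuit* $\Gamma$ is a sequence of *wires* $z_1,\dots,z_T$. Each $z_i$ is obtained by applying a *gate* $g_i$ to distinct features and earlier wires. The labels are among the wires. The *encoding* of $\Gamma$ (Tseitin 1968) is
$$\Sigma_\Gamma=\bigwedge_{i=1}^T (z_i\Leftrightarrow g_i).$$
Every instance extends to exactly one model of $\Sigma_\Gamma$, so each wire is a function of the instance.

A circuit is *binary* if its gates have at most two arguments. A *threshold gate* compares a real linear combination of its arguments with a real constant. A *symmetric gate* depends only on how many of its arguments are true.

**Compiled Representations.** We use the standard languages (Darwiche and Marquis 2002; Pipatsrisawat and Darwiche 2008). A `DNNF` is a directed acyclic graph of $\wedge$-nodes and $\vee$-nodes over literals and constants, in which the children of an $\wedge$-node share no variable. It is a `d-DNNF` if the children of each $\vee$-node are pairwise inconsistent, and a `Decision-DNNF` if each $\vee$-node is a decision on a variable. An `FBDD` has only decision nodes, and an `OBDD` is an `FBDD` with a fixed variable order. Size counts nodes and arcs. $Var(g)$ is the set of variables occurring below node $g$.

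A `DNNF` is *normal* if it has no constants, its $\wedge$-nodes are binary, the children of each $\vee$-node have the same variables, and its root mentions all variables under consideration. Standard smoothing makes a consistent `DNNF` normal, at a cost polynomial in its size and the number of variables.

Every wire occurs in any representation of $\Sigma_\Gamma$, or of a consistent $\Sigma_\Gamma\wedge y$, because flipping a wire alone destroys a model. Hence a `DNNF` of size $\sigma$ for either function yields a normal one with $s$ nodes, where
$$n+T\le s\le(\sigma+n)^{O(1)}.\tag{1}$$

A *proof tree* of a normal `DNNF` contains the root, both children of each of its $\wedge$-nodes, and one child of each of its $\vee$-nodes. It has one leaf per variable, and these leaves spell a model. Every model arises in this way. A proof tree *of an instance* is a proof tree of the model extending it.

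**Rectangles.** A *rectangle* for a bipartition of the features is a set $A\times B$, where $A$ and $B$ are sets of assignments to the two sides. A function of $(\alpha,\beta)\in A\times B$ is *one-sided* on the rectangle if it depends only on $\alpha$ or only on $\beta$ there. A rectangle is *clean* if every wire of $\Gamma$ is one-sided on it. Sub-rectangles of clean rectangles are clean.

We use three known facts. Logarithms are in base 2.

- **Lindsey's lemma** (see Kushilevitz and Nisan 1997). Let $Q$ be a polynomial of degree at most two over $\mathbb F_2$. Its *cut matrix* holds the coefficients of the monomials with one variable on each side. If this matrix has rank at least $r$ over $\mathbb F_2$, then $|\mathbb E[\mathbf 1_R(\boldsymbol x)(-1)^{Q(\boldsymbol x)}]|\le 2^{-r/2}$ for every rectangle $R$ and uniform $\boldsymbol x$.

- **Expanders** (Lubotzky, Phillips, and Sarnak 1988; Alon and Chung 1988). For every $\varepsilon>0$ there is $d\ge3$ such that, for infinitely many $k$, there is a $d$-regular graph on $k$ vertices in which every set $S$ of at most $\varepsilon k$ vertices spans at most $\varepsilon d|S|$ edges.

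- **Lifting** (Chattopadhyay et al. 2021, main theorem, applied to inner product). There is a constant $c_0$ with the following property. Let $F$ be a function of $N\ge 2$ bits that needs randomized decision trees of depth $D$ for error $1/3$, and let $b\ge c_0\log N$. Replace each bit by the inner product modulo 2 of $b$ bits held by Alice and $b$ bits held by Bob. Every public-coin protocol with error $1/4$ for the resulting function uses $\Omega(b(D-O(1)))$ bits.

## 3 Encoding Decision Diagrams

We start with the cases in which a good circuit always exists.

**Example 1.** *Let $y$ be true when at least two features are true. One circuit for $y$ has a wire $x_i\wedge x_j$ for each pair of features and takes their disjunction. Another scans the features while maintaining two wires, "at least one so far" and "at least two so far". The second encoding has a linear-size `OBDD`. We will see that the first needs exponential `DNNF` size.*

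The second circuit records only the path followed in a decision diagram. This idea extends as follows.

**Proposition 1.**

- *If $m=1$ and $\Phi_{\boldsymbol C}$ has a `Decision-DNNF` of size $\sigma$, then $\boldsymbol C$ has a binary circuit whose encoding has a `Decision-DNNF` of size $O(\sigma^2)$.*
- *If $\Phi_{\boldsymbol C}$ has an `OBDD` of size $\sigma$, then $\boldsymbol C$ has a binary circuit whose encoding has an `OBDD` of size $(n\sigma^{2^m})^{O(1)}$.*

*Proof.* For the first item, condition on $y$. We may assume that the result is not constant, that its leaves are constants, that its $\wedge$-nodes are binary, and that each internal node mentions a variable.

An instance *follows* a path from the root if it agrees with every decision on it, and *reaches* the nodes of such paths. Two followed paths can diverge only at an $\wedge$-node, whose children have no common internal descendant. So a reached internal node $g$ is reached by a unique path, and its internal descendants can then be reached only through $g$.

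For each internal node $g$ and each arc $e$ from $g$ to $g'$, introduce the following wires:

- $r_g$ is the disjunction of the wires $r_{e'}$ of the arcs entering $g$, computed by a chain of binary gates ($r_g=1$ at the root);
- $r_e$ is the conjunction of $r_g$ with the literal on $e$, if there is one;
- $t_e=r_e\wedge t_{g'}$, where $t_{g'}$ is the constant at $g'$ if $g'$ is a leaf;
- $t_g$ is the disjunction (at a decision node) or conjunction (at an $\wedge$-node) of its two wires $t_e$.

The label is a copy of $t_{\mathrm{root}}$. The wire $t_g$ is true exactly when $g$ is reached and evaluates to 1. Say that $g$ *owns* the wires just listed, including those of its chain. They are all 0 when $g$ is not reached. Let $U_g$ be the set of wires owned by $g$ or its descendants.

For each arc $e$ entering $g$ (a dummy arc for the root) and each bit $v$, we build a representation $\Delta_{e,v}$ over $Var(g)\cup U_g$. It states that $g$ evaluates to $v$ and that $U_g$ has the values it takes when $g$ is reached through $e$. At a leaf this is a constant. Otherwise let $e_0,e_1$ lead from $g$ to $g_0,g_1$.

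- At a decision node, decide on the same feature. In branch $i$, the values of $U_g\setminus U_{g_i}$ are determined by $e,i,v$. Conjoin the corresponding term with $\Delta_{e_i,v}$.
- At an $\wedge$-node, decide on the values $v_0,v_1$ of $t_{e_0},t_{e_1}$, and reject unless $v_0\wedge v_1=v$. Conjoin $\Delta_{e_0,v_0}$, $\Delta_{e_1,v_1}$ and the term giving the other wires owned by $g$. This is decomposable because $U_{g_0}\cap U_{g_1}=\varnothing$.

Each of these $O(\sigma)$ steps adds size $O(\sigma)$. A decision on $y$ at the top completes the representation.

For the second item, condition on each of the $2^m$ label vectors and take the product of the resulting diagrams. This gives a layered ordered diagram over $X$, of width at most $\sigma^{2^m}$, whose sinks carry $\boldsymbol C(\boldsymbol x)$. Use only the wires $r_g$ and $r_e$, and compute each label by a chain of disjunctions over the sinks. The arc taken in a layer determines the wires of all arcs in that layer and of the nodes they enter. In the last layer it also determines the label chains. An `OBDD` can therefore read a feature, remember the arc taken, check these wires, and proceed to the next feature. □

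## 4 Lower Bounds for All Circuits

Both lower bounds rest on the link between proof trees and rectangles (Bova et al. 2016), which we need with several cuts at once.

Fix a normal `DNNF` for $\Sigma_\Gamma$ or $\Sigma_\Gamma\wedge y$. Let $g_1,\dots,g_K$ be nodes with distinct variable sets that occur together in some proof tree. Any two of these sets are nested or disjoint. The *region* of $g_i$ consists of the variables for which $Var(g_i)$ is the smallest of these sets containing them. The remaining variables form one more region. Let $R(g_1,\dots,g_K)$ be the set of instances having a proof tree that contains all the $g_i$.

**Proposition 2.** *However the regions are distributed between two sides, $R(g_1,\dots,g_K)$ is a clean rectangle.*

*Proof.* In any proof tree containing the $g_i$, their ancestor relation is given by the inclusion of their variable sets. Cutting at these nodes leaves one fragment per region, and fragments of different such trees can be reassembled into a proof tree. So the corresponding models form a product $M_1\times M_2$ over the two sides, and their projection onto $X$ is a rectangle.

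Suppose two elements of $M_1$ agree on their features. Completed by the same element of $M_2$, they give two models extending the same instance, so they are equal. Hence each wire on the first side is a function of the features on that side. The second side is symmetric. □

Consider the first circuit of Example 1. In a clean rectangle, $x_i$ or $x_j$ is constant whenever they are on opposite sides, so one whole side is constant. Every proof tree has a node mentioning between $n/3$ and $2n/3$ features. A normal `DNNF` thus needs $2^{n/3}$ nodes.

That argument inspects particular wires. To handle every circuit, we use instead the fact that wires are computed one after another. Both constructions involve the five *patterns*
$$000,\qquad 111,\qquad {*}01,\qquad 1{*}0,\qquad 01{*},$$
viewed as subcubes that partition $\{0,1\}^3$.

### 4.1 Two Labels

**The classifier.** For $\zeta=(\zeta_0,\zeta_1,\zeta_2,\zeta_3)\in\{0,1\}^4$, take the pattern containing $(\zeta_1\oplus\zeta_0,\ \zeta_2\oplus\zeta_0,\ \zeta_3\oplus\zeta_0)$. Let $\kappa(\zeta)\in\{1,2,3\}$ be the position of its star, and let $\kappa(\zeta)=0$ if it has none. Writing $\mathbf e_c$ for the unit vectors, inspection of the patterns gives:

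- (a) $\kappa$ takes each of its four values at exactly four points;
- (b) $\kappa(\zeta\oplus\mathbf e_c)=\kappa(\zeta)$ if and only if $c=\kappa(\zeta)$;
- (c) $\kappa(\zeta\oplus\mathbf e_1\oplus\mathbf e_2)\ne\kappa(\zeta)$ for every $\zeta$.

By (b), whether $\kappa(\zeta)=c$ does not depend on $\zeta_c$.

Let $H$ be an expander on $k$ vertices for $\varepsilon=1/32$. Replace each edge by a path of four edges, coloured $0,1,2,3$. Give each vertex $v$ of the subdivided graph a *strip* of $\ell=k^2$ features $x_{v,1},\dots,x_{v,\ell}$, so that $n=\Theta(k^3)$. Over $\mathbb F_2$, put
$$p=\sum_v\sum_{i<\ell}x_{v,i}\,x_{v,i+1},\qquad q_c=\sum_{uv\text{ of colour }c}\ \sum_{i\le \ell}x_{u,i}\,x_{v,i}+\begin{cases}p&\text{if }c\in\{1,2\},\\0&\text{otherwise.}\end{cases}$$
Let $q=(q_0,q_1,q_2,q_3)$. The *class* of $\boldsymbol x$ is $\kappa(q(\boldsymbol x))$, and the two labels are its binary digits.

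Any three of the forms $q_c$ are cheap to evaluate together, and a claimed class tells us which form can be omitted. Intuitively, a circuit has to begin with one of the forms before it knows the class.

**Proposition 3.** *For this two-label classifier, $\Phi_{\boldsymbol C}$ has an `FBDD` of size $O(n)$. For every binary circuit $\Gamma$ computing $\boldsymbol C$, every `DNNF` for $\Sigma_\Gamma$ has size $2^{\Omega(n^{1/3})}$.*

*Proof.* The `FBDD` first reads the labels, which name a class $c$. It then evaluates the three forms other than $q_c$. Deleting the edges of colour $c$ leaves components with at most $3d+1$ vertices. Read the components in turn, and within each read position 1 of every strip, then position 2, and so on. It suffices to remember three parities and two consecutive positions of the current component, so the width is constant.

For the lower bound, take a normal `DNNF` for $\Sigma_\Gamma$ with $s$ nodes. By (1), it suffices to show $\log s=\Omega(k)$ for large $k$. Let $\boldsymbol x$ be uniform and put $q_S=\sum_{c\in S}q_c$. For any set $R$,
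$$\Pr[\boldsymbol x\in R,\ q=\zeta]=\frac1{16}\sum_{S\subseteq\{0,1,2,3\}}(-1)^{\sum_{c\in S}\zeta_c}\ \mathbb E\big[\mathbf 1_R\,(-1)^{q_S}\big].\tag{2}$$
Let $R$ be a rectangle and $w\in\{0,1\}^4$. If the cut matrix of $q_S$ has rank at least $r$ whenever $\sum_{c\in S}w_c$ is odd, then (2) and Lindsey's lemma give
$$\big|\Pr[\boldsymbol x\in R,\ q=\zeta]-\Pr[\boldsymbol x\in R,\ q=\zeta\oplus w]\big|\le2^{-r/2}.\tag{3}$$

*Step 1: few strips are split.* A node $g$ *splits* a strip if $Var(g)$ contains some but not all of its features. Suppose $g$ splits at least $t$ strips, and take $w=\mathbf e_1\oplus\mathbf e_2$.

Each $q_S$ relevant to (3) contains all monomials of $p$. Its cut matrix therefore has at least $t$ ones, and it has at most $d+2$ ones in each row and column. There are at least $t/(d+2)$ nonzero columns, and a basis chosen among the rows must touch all of them. The rank is thus at least $r=t/(d+2)^2$.

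The labels are one-sided on $R(g)$, so $R(g)$ is a union of at most four rectangles of constant class. By (c), on each of them one of the two probabilities in (3) is zero for every $\zeta$. Hence $\Pr[R(g)]\le64\cdot2^{-r/2}$.

Choose $t=O(\log s)$ so that this is at most $\varepsilon/s$. With probability at least $1-\varepsilon$, every node in every proof tree of $\boldsymbol x$ splits fewer than $t$ strips. We may assume $t\le\varepsilon^2k/4$, since otherwise $\log s=\Omega(k)$ already.

*Step 2: reduction to five strips.* Fix such an instance and one of its proof trees. For each vertex $v$ of $H$, mark the leaf of $x_{v,1}$. Repeatedly select a lowest node with at least $\varepsilon k/2$ remaining marks below it, and remove those marks as one group. The marks left at the end form a last group. At most $2/\varepsilon$ nodes are selected, and every group has at most $\varepsilon k$ marks.

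Each edge of $H$ carries five strips. The selected nodes split at most $2t/\varepsilon$ strips, which affect at most $2td/\varepsilon$ of the $dk/2$ edges. This is a fraction at most $\varepsilon$. By expansion, a fraction at most $2\varepsilon$ of the edges have both ends in one group. For any edge of neither kind, some selected node lies above exactly one of its two marks and splits none of its five strips.

By averaging, we can fix an edge and the values of all features outside its five strips so that the following holds. With probability at least $1-4\varepsilon=7/8$, the instance lies in $R(g)$ for a node $g$ that induces a nontrivial bipartition of the five whole strips.

From now on we work on the remaining $5\ell$ features, where (2) and (3) still apply. For each of the 15 nontrivial bipartitions $\pi$ we have a family $\mathcal R_\pi$ of at most $s$ clean rectangles. Together these families cover at least $7/8$ of the assignments.

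Say that $\pi$ *cuts* colour $c$ if it separates the two strips joined by the edge of that colour. Each $\pi$ cuts some colour. If $\pi$ cuts a colour in $S$, the cut matrix of $q_S$ contains an $\ell\times\ell$ identity matrix.

*Step 3: a small decision tree on the wires.* We process the wires in order and build a decision tree that queries features and wires. Identify each node with the set $P$ of assignments reaching it. A partition $\pi$ is *live* at $P$ if some member of $\mathcal R_\pi$ meets $P$. We maintain this invariant: for every live $\pi$, the set $P$ is a rectangle for $\pi$ on which all processed wires are one-sided.

If the next wire $z$ is one-sided for every live partition, no query is made. Otherwise take a live $\pi$ for which it is not. The gate of $z$ then depends on two arguments $u,v$, and these depend on opposite sides of $\pi$.

On every nonempty $R\cap P$ with $R\in\mathcal R_\pi$, one of $u,v$ is constant. Otherwise their four pairs of values would occur on a $2\times2$ sub-rectangle, and $R$ would not be clean. So one of the statements $u=0$, $u=1$, $v=0$, $v=1$ holds throughout $R\cap P$ for at least a quarter of these $R$.

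Query the variable in that statement. Whatever the answer, $z$ becomes a function of its other argument, so the invariant is preserved. Call the answer a *surprise* if it refutes the statement. A surprise eliminates at least a quarter of the members of $\mathcal R_\pi$ that met $P$. After the last wire, query both labels.

A branch has $O(\log s)$ surprises. It is determined by the labels and by the wires being processed when its surprises occur. Since $T\le s$, the number of leaves is
$$\Lambda\le4(T+1)^{O(\log s)}=2^{O(\log^2s)}.$$
Every queried variable is one-sided for all live partitions. So each node is a rectangle for every partition that is live *at its parent*.

*Step 4: the first colour to close.* A colour is *open* at $P$ if some live partition cuts it, and *closed* otherwise. A closed colour never reopens. Put $\eta=2^{-\ell/2}$.

The class is constant on each leaf $P$. If a colour $c$ different from that class is open at $P$, then (a), (b) and (3) with $w=\mathbf e_c$ give $\Pr[P]\le4\eta$. Discard these leaves, losing probability at most $4\Lambda\eta$.

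Consider a covered assignment whose leaf was not discarded. Some partition is live there, so exactly one colour is open, namely its class. Let $Q$ be the first node of its branch at which some colour is closed, and let $c_Q$ be the least such colour. The class of the assignment differs from $c_Q$.

Either $Q$ is the root, or all colours were open at its parent. In both cases, for every colour, $Q$ is a rectangle for some partition cutting that colour. Lindsey's lemma then bounds every expectation with $S\ne\varnothing$ in (2) by $\eta$ in absolute value. Thus $\Pr[Q,\ q=\zeta]\le\Pr[Q]/16+\eta$ for all $\zeta$, and (a) gives
$$\Pr[Q,\ \kappa(q)\ne c_Q]\le\tfrac34\Pr[Q]+12\eta.$$
The nodes $Q$ are disjoint and there are at most $\Lambda$ of them. Hence $7/8\le3/4+16\Lambda\eta$, so $\log\Lambda\ge\ell/2-7$. Since $\ell=k^2$, we obtain $\log s=\Omega(k)$. □

The idea of combining the three starred patterns with an expander that becomes easy when any colour is deleted comes from Arenas et al. (2026). In their construction the complementary class is hard. Here all four classes have linear-size `OBDD`s, and the difficulty comes from the wires alone.

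### 4.2 Ordered Diagrams and Wide Gates

The `FBDD` above uses a different order for each class, while some XAI queries rely on a common order or structure. Moreover, practical schemas have wide gates: the random forest schema of Audemard, Koriche, and Marquis (2020) uses whole decision trees and cardinality constraints. We now address both points.

**From clean rectangles to protocols.** A gate is *$L$-simple*, for $L\ge2$, if it is a threshold gate or if, for every bipartition of its arguments, its domain is covered by $L$ rectangles on which it is constant. Decision trees with $L$ leaves are $L$-simple. Symmetric gates with $j$ arguments are $(j+1)^2$-simple.

**Proposition 4.** *Let Alice hold $\alpha\in A$ and Bob hold $\beta\in B$, with $A,B$ finite, and let each feature be a one-sided function on $A\times B$. Let $\Gamma$ have $T$ gates, all $L$-simple, and a label $y$. Given $M\ge1$ clean sub-rectangles of $A\times B$, there is a deterministic protocol using $O(\log(2M)\log(TL))$ bits that outputs either the value of $y$ or "fail". It never fails on the union of the given rectangles.*

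*Proof.* The players maintain a rectangle $P$ on which all processed wires are one-sided. The *live* rectangles are the nonempty intersections of the given ones with $P$, counted with multiplicity. An *objection* is a subset of one side of $P$ that is disjoint from the corresponding side of at least a sixth of the live rectangles.

We claim that, if some rectangle is live, there is a list of $O(L^2)$ objections whose deletion from $P$ makes the next wire $z$ one-sided. The arguments of $z$ are one-sided on $P$, which leaves two cases.

*Case 1: $P$ is covered by $L$ rectangles $U_i\times V_i$ on which $z$ is constant.* List all sets $U_i\cap U_j$ and $V_i\cap V_j$ that are objections, allowing $i=j$. Suppose $z$ is not one-sided on what remains. Then it has a nonconstant row $\alpha$ and a nonconstant column $\beta$ there, so for some remaining $\alpha',\beta'$,
$$z(\alpha,\beta')\ne z(\alpha,\beta)\ne z(\alpha',\beta).$$
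Let the covering rectangles with indices $i,j,k$ contain $(\alpha,\beta)$, $(\alpha,\beta')$, $(\alpha',\beta)$ respectively. None of $U_i\cap U_j$, $U_k$, $V_i\cap V_k$, $V_j$ is an objection, since each has a remaining element. So some live rectangle meets all four sets. The same two inequalities then occur within it, contradicting cleanness.

*Case 2: $z$ is a threshold gate.* After shifting the threshold slightly, $z$ is true exactly when $a(\alpha)>b(\beta)$, for real functions $a,b$ with no common value. By symmetry, assume that $z$ depends only on $\alpha$ in $k$ live rectangles $A_j\times B_j$ that make up at least half of the live ones.

Let $[l_j,r_j]$ be the smallest interval containing $b(B_j)$. It contains no value of $a$ on $A_j$. Let $l$ be the $\lceil k/3\rceil$-th largest $l_j$, and $r$ the $\lceil k/3\rceil$-th smallest $r_j$. Then $\{\beta:b(\beta)<l\}$ and $\{\beta:b(\beta)>r\}$ are objections. More than $k/3$ indices satisfy both $l_j\le l$ and $r\le r_j$, so $\{\alpha:l\le a(\alpha)\le r\}$ is an objection too. Once these three sets are deleted, $b$ lies in $[l,r]$ and $a$ lies outside it, so $z$ depends only on $\alpha$. This proves the claim.

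The protocol works in rounds, each starting with a rectangle $P$ that contains the input. Without communicating, both players repeatedly delete the listed objections and move to the next wire. They stop when all wires are processed or no rectangle is live. Each then names the first objection of this run that contains their own input, if there is one. This takes $O(\log(TL))$ bits.

If neither names one, the input lies in the final rectangle. When no rectangle is live there, the input is not covered and they fail. Otherwise $y$ is one-sided and one player announces it.

If an objection is named, they return to the rectangle at which the earliest named one was listed. This rectangle contains the input. They replace the corresponding side by the objection and start a new round at the same wire. The number of live rectangles is multiplied by at most $5/6$, so there are $O(\log(2M))$ rounds. □

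A cover by $M$ constant rectangles always gives a protocol with $O(\log^2M)$ bits (Aho, Ullman, and Yannakakis 1983). Cleanness replaces one factor $\log M$ by $\log(TL)$, which matters when $M=s^K$ for large $K$. The elimination argument, here and in Step 3 above, is in the spirit of Littlestone (1988) and of Ehrenfeucht and Haussler (1989).

**A function that is easier to check than to evaluate.** Take the complete 6-ary tree of depth $h$. A node of depth $j$ is a pair $(u,c)\in\{1,2,3\}^j\times\{0,1\}^j$. In each *direction* $i\in\{1,2,3\}$, an internal node has a *regular* child $(ui,c0)$ and a *spare* child $(ui,c1)$.

A node of depth $j$ has a *value* with bits numbered $0,\dots,j$. For $j\ge1$, bit $j$ is its *vote*. The values of the leaves are the input. At an internal node:

- its *pattern* is the one containing the votes of its three regular children;
- its *active* child in direction $i$ is the spare one if the pattern has a star at $i$, and the regular one otherwise;
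- its value is the bitwise sum modulo 2 of the values of its active children, with their votes dropped.

Let $F_h$ be the one-bit value of the root. A claimed pattern can be checked using only the children it would make active: it is correct exactly when their votes agree with it outside the star.

**Proposition 5.** *A randomized decision tree computing $F_h$ with error $1/3$ has depth at least $\frac13(13/4)^h$.*

*Proof.* It suffices to consider a deterministic tree with error at most $1/3$ on uniform inputs. We let it read a whole leaf in one query. A leaf is *settled* once it has been read, and an internal node once its active children are settled. By the checking property and induction, the answers received so far determine which nodes are settled, and their values.

Given these answers, the values of nodes of equal depth are independent, because their subtrees are disjoint. The value of an unsettled node is also uniform. This is clear for leaves. For an internal node, condition further on the six votes of its children. Some active child is unsettled, and by induction its other bits are still uniform, so the sum is uniform.

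Consider the moment when the first child of a node $\nu$ becomes settled, say in direction $i$. The regular children in the other two directions are unsettled. So the pattern of $\nu$ has a star at $i$ with conditional probability $1/4$. The settled child is therefore inactive with probability $1/4$ if it is regular and $3/4$ if it is spare. Counting active and inactive children separately, at the end of the computation we get
$$\mathbb E[\text{settled children of }\nu]\ \ge\ 3\Pr[\nu\text{ settled}]+\tfrac14\Pr[\text{some child settled}]\ \ge\ \tfrac{13}4\Pr[\nu\text{ settled}].$$
When the root is unsettled, the answer is wrong with probability $1/2$. So the root is settled with probability at least $1/3$. Summing the inequality level by level shows that at least $\frac13(13/4)^h$ leaves are read on average. □

The rule selecting active children is a form of the Lugano process (see Baumeler and Wolf 2016). Abbott, Mhalla, and Pocreau (2025) composed this process recursively to obtain a query separation. Gaps between checking unique certificates and evaluating a function go back to Savický (2002), with randomized versions by Kothari, Racicot-Desloges, and Santha (2015) and Göös et al. (2018). We use this variant because checking it requires exactly one leaf $(u,c)$ for each $u$, in a fixed order and with little memory.

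**The classifier.** Take $b=\Theta(h)$ large enough for lifting, and let $\ell=2^h$. For $u\in\{1,2,3\}^h$, $0\le j\le h$ and $1\le i\le b$, give Alice a vector $\alpha_{u,j,i}\in\{0,1\}^\ell$ and Bob a vector $\beta_{u,j,i}\in\{0,1\}^\ell$. Index their coordinates by $c\in\{0,1\}^h$. Define bit $j$ of leaf $(u,c)$ as
$$\bigoplus_{i=1}^b\alpha_{u,j,i}[c]\ \beta_{u,j,i}[c],$$
and let $G(\alpha,\beta)$ be the resulting value of $F_h$. By Proposition 5 and lifting, protocols for $G$ with error $1/4$ use $\Omega(b(13/4)^h)$ bits.

There are $K=2b(h+1)3^h$ vectors. Represent each by $\mu=4^h$ strips. A strip now has *data* features $x_1,\dots,x_\ell$ and *check* features $x'_1,\dots,x'_{\ell-1}$. It is *valid* if $x'_i=x_i\oplus x_{i+1}$ for all $i$. The represented vector is the sum modulo 2 of the data of its $\mu$ strips. Thus $n=K\mu(2\ell-1)=\Theta(h^2\,24^h)$.

The label $y$ is true when all strips are valid and $G$ is true on the represented vectors. For every word $u$ of length less than $h$, exactly one node $(u,c)$ is reached from the root through active children. Three further labels for each such $u$ encode the pattern of this node, whether or not the strips are valid.

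**Proposition 6.** *For this classifier, $\Phi_{\boldsymbol C}$ has an `OBDD` of size $O(n^2)$. Let $h$ be large, and let $\Gamma$ be any circuit computing $y$, with or without the other labels. Suppose each gate is a threshold gate, a symmetric gate, or a decision tree with at most $2^{n^{1/80}}$ leaves. Then every `DNNF` for $\Sigma_\Gamma$, or for $\Sigma_\Gamma\wedge y$, has size at least $2^{n^{1/80}}$.*

*Proof.* The `OBDD` traverses the ternary tree of words $u$ depth first. On entering an internal word it reads the claimed pattern, rejecting unused codes. It remembers the claims along the current branch, which determine $c$. It also keeps a validity flag and one-bit accumulators numbered $0,\dots,h$.

At a word $u$ of length $h$, it reads the strips of $\alpha_{u,j,i}$ and $\beta_{u,j,i}$ in order of $(j,i)$, each in the order $x_1,x'_1,x_2,\dots$. With a constant number of further bits, it checks validity and adds bit $j$ of leaf $(u,c)$ to accumulator $j$. For $j\ge1$, accumulator $j$ is reset on entering a word of length $j$. On leaving that word, it is compared with the corresponding entry of the parent's claim, unless that entry is a star. Finally $y$ is compared with the conjunction of accumulator 0 and the flag.

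The true labels pass these tests. Conversely, suppose all tests pass. Induction from the leaves shows that each claim is the true pattern of the node selected by the claims above it. Starting from the root, it follows that all labels are correct. The width is $O(5^h2^h)=O(n)$, so the size is $O(n^2)$.

For the lower bound, conditioning reduces the case of $\Sigma_\Gamma$ to that of $\Sigma_\Gamma\wedge y$. Take a normal `DNNF` for the latter with $s$ nodes. By (1), it suffices to prove $\log s=\omega(n^{1/80})$. Put $t=\lceil\log s\rceil+3$. If $t>\mu/(16K)$, then $\log s=\Omega((4/3)^h/h^2)$ and we are done. So assume $t\le\mu/(16K)$.

*Step 1: few strips are split.* Fix $(\alpha,\beta)$ with $G(\alpha,\beta)=1$. Draw $\boldsymbol x$ uniformly among the instances with valid strips that represent it.

Suppose a node $g$ splits at least $t$ strips, and choose $t$ of them. In each, some triple $\{x_i,x'_i,x_{i+1}\}$ is split, so one of its features is alone on its side. On the rectangle $R(g)$ this feature equals the sum of two features on the other side, and is therefore constant. As $t<\mu$, the $t$ features so obtained are independent and uniform. Hence $\Pr[\boldsymbol x\in R(g)]\le2^{-t}$.

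With probability at least $7/8$, every node in every proof tree of $\boldsymbol x$ therefore splits fewer than $t$ strips.

*Step 2: separating one strip per vector.* Fix such an instance and one of its proof trees. For a strip $a$, let $g_a$ be the lowest common ancestor of its features, and let $H_a$ be the union of the paths from these features to $g_a$.

A node of $H_a$ either splits $a$, or equals $g_a$, in which case its left child splits $a$. So each node lies in fewer than $2t$ of the subtrees $H_a$. When two subtrees meet, one contains the top node of the other. Hence at most $2tK\mu$ pairs of them meet.

Pick one strip of each vector, uniformly and independently. Two picked subtrees meet with probability at most $2tK\mu/\mu^2\le1/8$. When none meet, their top nodes are distinct $\wedge$-nodes of one proof tree, so they have distinct variable sets. Each picked strip $a$ then lies entirely in the region of $g_a$, since $H_a$ contains no other picked top node.

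*Step 3: a protocol for $G$.* With public coins, Alice and Bob pick one strip of each vector and fill all other strips with independent uniform valid contents. The owner of each vector privately fills the picked strip so that it is valid and the sum is right. Every feature is thus one-sided. For each choice of picked strips, the resulting instance has the distribution of Step 1, so it is independent of that choice.

Consider all $K$-tuples of nodes, indexed by the picked strips, that occur together in a proof tree, have distinct variable sets, and place each picked strip in the region of its own node. Give each such region to the owner of its strip, and the remaining region to Alice. By Proposition 2, each tuple yields a clean rectangle of pairs $(\alpha,\beta)$. This family has at most $s^K$ members and depends only on the public coins.

All gates are $L$-simple for $L=\max\{(s+1)^2,\,2^{n^{1/80}}\}$. The players run the protocol of Proposition 4, answering 0 if it fails or if the family is empty. They are always right when $G=0$. When $G=1$, Steps 1 and 2 show that their input is covered with probability at least $3/4$. Consequently
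$$K\log s\cdot\log(sL)=\Omega\big(b\,(13/4)^h\big),$$
which gives
$$\log s\cdot\big(\log s+n^{1/80}\big)=\Omega\big((13/12)^h/h\big).$$
Since $13/12>24^{1/40}$, the right-hand side is $\omega(n^{1/40})$. Hence $\log s=\omega(n^{1/80})$. □

Proposition 6 also covers the single-label case. In the `OBDD`, replace each decision on a label other than $y$ by an $\vee$-node. These nodes are deterministic because the forgotten labels are functions of $X$ (Lagniez, Lonca, and Marquis 2020). So the classifier with the sole label $y$ has a structured `d-DNNF` of size $O(n^2)$ for its input-output relation, and the lower bound applies to it unchanged.

## 5 Discussion

The tractability proofs of Audemard, Koriche, and Marquis (2020) use one property of the intermediate variables: they are *defined* from the features. Being a wire is a stronger requirement, since wires have simple definitions that can be evaluated in order. Proposition 6 shows that the difference is exponential. If its pattern labels are read as intermediate variables, the `OBDD` is an encoding of $y$ with defined variables, to which their algorithms apply. No encoding by wires of the stated kinds has a `DNNF` of comparable size.

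This affects the design of encoding schemas. Proposition 6 applies to any schema that keeps a variable for each tree and vote of a forest, for each unit of a threshold network, or for each gate of a binary circuit. The schema may first rewrite the classifier into any equivalent circuit of this kind, with unlimited time, and may add further wires. To match the size of the input-output relation in general, one must allow some wires to be left out of the representation that is built. Eliminating defined variables beforehand, or projecting them during compilation, can thus save an exponential factor that no choice of circuit recovers.

Some restriction on gates is necessary: with a single unrestricted gate per label, $\Sigma_\Gamma$ is just $\Phi_{\boldsymbol C}$. The results are also worst-case and asymptotic, and make no prediction about classifiers learned from ordinary data.

## 6 Conclusion

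We have determined, for the languages in Table 1, whether a small compiled input-output relation guarantees a circuit with a small compiled encoding. For `FBDD` and `Decision-DNNF`, the boundary lies exactly between one label and two.

| Language of $\Phi_{\boldsymbol C}$ | Labels | Encoding of the best binary circuit, in the worst case | Proposition |
|---|---|---|---|
| `OBDD` | fixed number | polynomial `OBDD` | 1 |
| `FBDD`, `Decision-DNNF` | 1 | polynomial `Decision-DNNF` | 1 |
| `FBDD`, `Decision-DNNF` | 2 | `DNNF` size $2^{\Omega(n^{1/3})}$ | 3 |
| `OBDD` | unbounded | `DNNF` size at least $2^{n^{1/80}}$ | 6 |
| structured `d-DNNF`, `d-DNNF`, `DNNF` | 1 | `DNNF` size at least $2^{n^{1/80}}$ | 6 |

Table 1: The cost of the wires when $\Phi_{\boldsymbol C}$ has polynomial size. The last two rows also hold for the wide gates of Proposition 6.

Several questions remain. We do not claim that the exponents are optimal, and a bound of $2^{\Omega(n)}$ with two labels seems possible. The proof of Proposition 3 does not cover threshold gates. Finally, for `OBDD` we do not know whether logarithmically many labels can already force an exponential cost.
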